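# How many strata does a survival g-formula need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal balancing scores can replace the confounders in the survival g-formula, but their history grows with follow-up and must be coarsened in practice. We determine the worst-case cost of coarsening. We consider a deterministic treatment strategy over $T$ periods, with known treatment and censoring probabilities whose cumulative product is at least $\exp(-\Lambda)$. In each period, confounder histories are grouped into $K$ strata, and the g-formula uses saturated, unweighted, period-specific models for the strata. Over all prespecified stratifications, the minimax large-sample bias of the counterfactual risk is, up to universal constants,
$$\min\{1,\ \Lambda\sqrt T/K,\ \Lambda/\sqrt K\}.$$
A fixed grid on the logarithm of the cumulative score attains this rate without Markov or smoothness assumptions. For a small target bias $\varepsilon$, order $(\Lambda/\varepsilon)^2$ strata therefore suffice for any length of follow-up and are necessary for long follow-up. Inverse probability weighting needs at most order $\Lambda/\varepsilon$ strata. When error is measured by total variation of the event-time distribution, the rate remains sharp even for strata adapted to the confounder distribution and to past outcomes.

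## 1 Introduction

The g-formula (Robins, 1986) recovers a counterfactual survival curve from longitudinal observational data by combining models for the hazard and for the time-varying confounders. Its main practical difficulty is that these models condition on a growing history. Chen, Hu and Li (2024), extending Achy-Brou et al. (2010), showed that the confounders may be replaced by longitudinal balancing scores. The coarsest is a scalar joint propensity and censoring score. Their identity still conditions on all past scores, so their implementation compresses this history and fits sums of piecewise-constant trees. This suggests a question: how many distinct histories must a g-formula be able to tell apart in order to remove confounding to a given accuracy?

With one period, this is the subclassification problem of Cochran (1968) and Rosenbaum and Rubin (1984); Wang et al. (2016) allow the number of subclasses to grow. Segal et al. (2007) applied subclassification to longitudinal treatments. Cumulative propensity scores appear as regressors in Bang and Robins (2005) and Zhou et al. (2019). In reinforcement learning, strata are called abstract states. Hao et al. (2024) study abstractions that preserve a Markov property, and Chaudhari et al. (2024) allow arbitrary abstractions but use individual importance weights within them. Without either device, the standard argument of adding one-period errors (Kearns and Singh, 2002) gives a bias bound that is linear in the number of periods. We are not aware of an earlier sharp rate in the number of strata and the length of follow-up.

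Our first contribution is that rate. Suppose that the treatment and censoring probabilities are known, and that the cumulative probability of following a deterministic strategy without censoring is at least $\exp(-\Lambda)$. With $K$ prespecified strata in each of $T$ periods and saturated unweighted models, the minimax bias has order
$$r(T,K,\Lambda)=\min\left\{1,\ \frac{\Lambda\sqrt{T\wedge K}}{K}\right\},$$
where $T\wedge K=\min(T,K)$. The single-period rate $1/K$ thus deteriorates to $1/\sqrt K$ under long follow-up, and no further. The lower bound allows the strata to be arbitrary functions of the entire confounder history. It also separates the g-formula from weighting, which keeps the rate $1/K$ with the same strata.

Our second contribution concerns strata that are chosen anew in each period, using the confounder distribution and past outcomes. Quantile subclassification is an example. We show that such rules cannot improve the rate for the event-time distribution in total variation. Both lower bounds adapt a mass-movement argument that Paterson et al. (2009) developed to bound the overhang of a stack of blocks.

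Section 2 gives the notation and defines the stratified g-formula. Section 3 treats prespecified strata, and Section 4 treats adaptive strata. Section 5 gives an example in which quantile strata gradually undo the adjustment. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Notation, assumptions and the stratified g-formula

### 2.1 Notation and setup

For $t=0,\ldots,T-1$, we observe confounders $L_t$, a treatment $A_t$, a censoring indicator $C_{t+1}$ and an event indicator $Y_{t+1}$, in that order. Both indicators start at zero and are absorbing. Overlines denote histories. We write $\mathbb E(X;D)=\mathbb E(X\mathbb 1_D)$.

Fix a deterministic strategy $g$, static or dynamic, that assigns treatments $a_t^g$. The joint score of Chen, Hu and Li (2024) and the *cumulative score* are
$$e_t=\mathbb P(A_t=a_t^g,C_{t+1}=0\mid \overline L_t,\overline A_{t-1}=\overline a_{t-1}^g,C_t=Y_t=0),\qquad \pi_t=\prod_{s=0}^t e_s.$$
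We regard both as known functions of $\overline L_t$. The *followers* in period $t$ are those with
$$R_t=\mathbb 1(\overline A_t=\overline a_t^g,\ C_{t+1}=Y_t=0)=1.$$

### 2.2 Assumptions and causal estimands

**Assumption 1** (*Identification*). Observed outcomes and confounders equal their counterfactual values under $g$ for as long as $g$ is followed without censoring. Moreover, $(Y_{t+1}^g,\ldots,Y_T^g)$ is independent of $\mathbb 1(A_t=a_t^g,C_{t+1}=0)$ given $\overline L_t$, $\overline A_{t-1}=\overline a_{t-1}^g$ and $C_t=Y_t=0$.

**Assumption 2** (*Cumulative positivity*). For a given $\Lambda>0$, every history satisfies $\pi_{T-1}\ge\exp(-\Lambda)$.

Let $Q$ be the law of $(L_0,Y_1,L_1,\ldots,Y_T)$ generated by the baseline distribution and by the hazards and confounder densities among followers, given their full histories. By the g-formula, the counterfactual risk is
$$\psi_t=\mathbb E(Y_t^g)=Q(Y_t=1).$$
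Factorizing the observed likelihood gives, for every bounded function $\phi$ of $(\overline L_t,Y_{t+1},L_{t+1})$,
$$\mathbb E(R_t\phi)=\mathbb E_Q(\pi_t\phi;\,Y_t=0).\tag{1}$$
The scores and $Q$ can be specified separately, since any such pair arises from a sequentially randomized study. We place no restriction on $Q$.

### 2.3 The stratified g-formula

A *$K$-stratification* is a sequence $\sigma=(\sigma_0,\ldots,\sigma_{T-1})$ of measurable maps from confounder histories to $\{1,\ldots,K\}$. Set $S_t=\sigma_t(\overline L_t)$ if $Y_t=0$, and $S_t=\dagger$ if $Y_t=1$. For survivors at the end of the study, set $S_T=S_{T-1}$.

The hazard and stratum models together form the transition matrix
$$M_t(s,s')=\mathbb P(S_{t+1}=s'\mid S_t=s,R_t=1)=\frac{\mathbb E_Q(\pi_t;\,S_t=s,S_{t+1}=s')}{\mathbb E_Q(\pi_t;\,S_t=s)},\tag{2}$$
where $s\ne\dagger$ and the second equality follows from (1). Let $\mathbb M$ be the law of the Markov chain that starts from the distribution of $S_0$, has transitions $M_t$, and is absorbed at $\dagger$. By induction, $\mathbb M(S_t=s)>0$ exactly when $Q(S_t=s)>0$, so every required row is defined. The *stratified g-formula* is
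$$\psi_t^\sigma=\mathbb M(S_t=\dagger).$$

This is the large-sample limit of the estimator that fits $M_t$ by cell frequencies and simulates forward. Evaluating the same chain backward gives the iterative estimator (Wen et al., 2021) with saturated regressions on $S_t$. Because $\sigma_t$ may use the whole history, lags and running sums are included. For example, conditioning on three consecutive values of a five-level score is a stratification with $K=125$.

Write $p_t=\psi_t-\psi_{t-1}$ and $p_t^\sigma=\psi_t^\sigma-\psi_{t-1}^\sigma$. Let $d(\sigma,Q)$ be the total variation distance between the two event-time distributions on $\{1,\ldots,T,\infty\}$. Then
$$\max_t|\psi_t^\sigma-\psi_t|\le d(\sigma,Q),\qquad \sum_{t=1}^T|p_t^\sigma-p_t|\le 2d(\sigma,Q).\tag{3}$$

## 3 Sharp rates for prespecified strata

We first give a stratification whose error does not grow indefinitely with follow-up. Divide the range of $-\log\pi_t$ into $K$ equal intervals, using the same intervals in every period:
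$$\sigma_t^*=\min\{K,\ 1+\lfloor -K\log\pi_t/\Lambda\rfloor\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, let $\sigma$ be a $K$-stratification such that, in every period, $\log\pi_t$ varies by at most $\delta$ within each stratum. Then $d(\sigma,Q)\le\delta\sqrt T/4$ for every $Q$. If the stratum labels are also nondecreasing along every history, then $d(\sigma,Q)\le\delta\sqrt K$. In particular,*
$$d(\sigma^*,Q)\le\min\left\{1,\ \frac{\Lambda\sqrt T}{4K},\ \frac{\Lambda}{\sqrt K}\right\}\le r(T,K,\Lambda).$$

The proof is in Appendix A.1. Errors accrue only when an individual changes stratum or has the event. Since $\pi_t$ cannot increase, this happens at most $K$ times on a fixed grid. Theorem 1 also covers a grid built from a fixed working score $\widehat\pi_t\in[\exp(-\Lambda),1]$ that is nonincreasing in $t$. If $|\log\widehat\pi_t-\log\pi_t|\le\gamma$ uniformly, one takes $\delta=\Lambda/K+2\gamma$.

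One might hope to improve on $\sigma^*$ by using some strata to record recent changes in the score, or earlier rounding errors. The next result shows that no such scheme improves the rate.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. For all $T,K\ge1$ and $\Lambda>0$, there are finite confounder spaces and scores satisfying Assumption 2 such that every $K$-stratification $\sigma$ has*
$$\sup_Q|\psi_T^\sigma-\psi_T|\ge c\,r(T,K,\Lambda).$$
*The stratification may depend on the scores in any way, but is fixed before $Q$.*

The proof is in Appendices A.2–A.4 and needs only one binary confounder in each period after baseline. Its idea is that the g-formula implicitly weights followers, and that these weights are averaged within strata in every period. We let the correct weights follow a random walk. The implicit weights must then spread as quickly as the walk, which is impossible if they take too few values.

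Solving the bounds of Theorems 1 and 2 for $K$ answers the question in the title.

**Corollary 1.** *Let $0<\varepsilon<\min(c,\Lambda)$. Let $K^*$ be the least $K$ for which every collection of scores satisfying Assumption 2 admits a $K$-stratification with $\sup_Q|\psi_T^\sigma-\psi_T|\le\varepsilon$. Up to universal constants,*
$$K^*\asymp\min\left\{\frac{\Lambda\sqrt T}{\varepsilon},\ \frac{\Lambda^2}{\varepsilon^2}\right\}.$$

Weighting behaves differently. Let $\widetilde\pi_t$ be the geometric midpoint of the grid interval containing $\pi_t$. By (1),
$$\mathbb E(R_tY_{t+1}/\widetilde\pi_t)=\mathbb E_Q(\pi_t/\widetilde\pi_t;\,Y_t=0,Y_{t+1}=1),$$
which is within a factor $\exp\{\pm\Lambda/(2K)\}$ of $p_{t+1}$. The absolute errors therefore sum to at most $\exp\{\Lambda/(2K)\}-1$, whatever the value of $T$. Weighting and the g-formula identify the same quantity from full histories. After coarsening, the g-formula can need quadratically more strata.

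The balancing-score identity of Chen, Hu and Li (2024) retains all earlier summaries. Call a stratification *nested* if it does the same, meaning that $\sigma_{t-1}$ is a function of $\sigma_t$ for each $t$. Nested stratifications cannot achieve a number of strata that is bounded in $T$.

**Proposition 1.** *Let $0<\varepsilon\le\min(1/4,\Lambda/8)$ and $q=\lfloor\Lambda/(8\varepsilon)\rfloor$. There are scores satisfying Assumption 2 for which every nested $K$-stratification with $\sup_Q|\psi_T^\sigma-\psi_T|\le\varepsilon$ has $K\ge\binom{T+q}{q}$.*

The proof is in Appendix A.2.

## 4 Sharp rates for adaptive strata

Strata are often chosen from the data. An *adaptive rule* selects $\sigma_t$ as an arbitrary function of the scores, the confounder densities in all periods, and the hazards of $Y_1,\ldots,Y_t$. It may not use the hazards of $Y_{t+1},\ldots,Y_T$. This class includes the population versions of quantile subclassification, of clustering the current risk set, and of any design that ignores outcomes.

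**Theorem 3.** *There is a universal constant $c>0$ with the following property. For all $T,K\ge1$ and $\Lambda>0$, there are finite confounder spaces, confounder densities, and scores satisfying Assumption 2 such that, for every adaptive rule with $K$ strata, some choice of hazards gives*
$$d(\sigma,Q)\ge c\,r(T,K,\Lambda).$$

Together with Theorem 1, this shows that the fixed grid is rate-optimal in total variation among all adaptive rules. Theorem 3 allows more rules than Theorem 2, but concerns the whole event-time distribution instead of a single risk.

The additional difficulty is that an adaptive rule can put a few individuals with very different scores into a stratum to correct its implicit weight. In the proof, given in Appendix A.5, events occur among those individuals, so these corrections accumulate as error in the event-time distribution.

## 5 An example with quantile strata

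The second bound in Theorem 1 can fail when strata are re-formed in each period. Let $L_0$ contain a variable $i\in\{0,\ldots,K\}$, and let every $L_t$ contain an independent fair coin. Set $e_0=\exp(-\Lambda i/K)$ and $e_t=1$ for $t\ge1$. Choose the distribution of $i$ so that, among followers, the two extreme values have probability $1/(2K)$ and the others have probability $1/K$. Events occur only in period $T$, with a probability that depends on $i$.

In each period, divide the followers into $K$ equal groups by their score, breaking ties with the current coin. Stratum $s$ then consists of equal parts $i=s-1$ and $i=s$, so $\log\pi_t$ varies by only $\Lambda/K$ within it. Before the final period, the chain (2) moves to each adjacent stratum with probability $1/4$ and otherwise stays in place.

This chain converges to the uniform distribution, which is the stratum distribution among followers. Hence, as $T\to\infty$, the stratified g-formula converges to the *unadjusted* risk among followers. With quintiles, the second eigenvalue is $(5+\sqrt5)/8\approx0.905$, so the most persistent component of the adjustment halves about every seven periods. Under the fixed grid, nobody changes stratum and the error does not depend on $T$.

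## 6 Discussion

We have determined the order of the worst-case bias caused by replacing confounder histories with finitely many strata in the survival g-formula. The results support stratifying on the logarithm of the cumulative joint score and keeping the cut points fixed over time.

Several limitations remain. First, the results concern large-sample bias. They do not address sampling variance, and the lower-bound constant is too small to guide the choice of $K$ numerically. Smooth hazards and confounder distributions may allow faster rates. Second, the lower bounds concern saturated, unweighted models on one partition per period. They do not apply directly to additive tree ensembles such as those of Chen, Hu and Li (2024), or to partitions fitted to future outcomes. Third, we do not know whether adaptive rules can improve the rate for the single risk $\psi_T$.

## Appendix

### A.1 Proof of Theorem 1

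Let $\mathbb N$ be the law of the Markov chain with the same initial distribution as $\mathbb M$ and transitions $N_t(s,s')=Q(S_{t+1}=s'\mid S_t=s)$. By induction, each $S_t$ has the same distribution under $\mathbb N$ and $Q$. This familiar fact also underlies Datta and Satten (2001) and Chaudhari et al. (2024). Since $\dagger$ is absorbing, $\mathbb N$ has the correct event-time distribution. Pinsker's inequality and the chain rule for relative entropy give
$$2d(\sigma,Q)^2\le\sum_{t=0}^{T-1}\sum_{s\ne\dagger}Q(S_t=s)\,\mathrm{KL}\{N_t(s,\cdot)\,\|\,M_t(s,\cdot)\}.\tag{4}$$

Fix $t$ and $s$. By (2), $M_t(s,s')$ is proportional to $N_t(s,s')\exp\varphi(s')$, where
$$\varphi(s')=\log\mathbb E_Q(\pi_t\mid S_t=s,S_{t+1}=s').$$
The values of $\varphi$ lie in an interval of length $\delta$. Writing $\langle\cdot\rangle$ for the mean under $N_t(s,\cdot)$, the divergence in (4) equals $\log\langle\exp\varphi\rangle-\langle\varphi\rangle$. Hoeffding's lemma bounds it by $\delta^2/8$, which proves the first claim.

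The second claim is trivial if $\delta>1$. Otherwise, subtract a constant from $\varphi$ so that $|\varphi|\le\delta$, with $\varphi(s)=0$ if $N_t(s,s)>0$. Then
$$\log\langle\exp\varphi\rangle-\langle\varphi\rangle\le\langle\exp\varphi-1-\varphi\rangle\le\langle\varphi^2\rangle\le\delta^2\{1-N_t(s,s)\}.$$
The right side of (4) is therefore at most $\delta^2\sum_tQ(S_{t+1}\ne S_t)$. Each path has at most $K-1$ label increases and one event, so this is at most $\delta^2K$. Finally, $\sigma^*$ has nondecreasing labels and $\delta=\Lambda/K$. ∎

### A.2 Three lemmas and the proof of Proposition 1

For a stratum $s\ne\dagger$ of positive probability, define
$$w_t(s)=\frac{\mathbb M(S_t=s)}{\mathbb E_Q(\pi_t;\,S_t=s)}>0.$$
On $\{Y_t=0\}$, put $Z_t=w_t(S_t)\pi_t$, and set $Z_{-1}=1$. Thus $Z_t$ is the ratio of the implicit weight $w_t$ to the correct weight $1/\pi_t$. Weights of this form are used in marginalized importance sampling (Xie et al., 2019). Given $\sigma_0,\ldots,\sigma_t$, the variable $Z_t$ does not depend on the hazards of $Y_{t+1},\ldots,Y_T$.

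**Lemma 1.** *For $0\le t<T$ and $s\ne\dagger$,*
$$\mathbb E_Q(Z_t-Z_{t-1};\,S_t=s)=0,\tag{5}$$
$$p_{t+1}^\sigma-p_{t+1}=\mathbb E_Q(Z_t-1;\,Y_t=0,Y_{t+1}=1).\tag{6}$$

*Proof.* By definition, $\mathbb M(S_t=s)=\mathbb E_Q(Z_t;S_t=s)$, which gives (5) for $t=0$. Multiplying (2) by $\mathbb M(S_t=s)$ and summing over $s\ne\dagger$ gives
$$\mathbb M(S_t\ne\dagger,S_{t+1}=s')=\mathbb E_Q(Z_t;\,Y_t=0,S_{t+1}=s').$$
For $s'\ne\dagger$ this yields (5) in period $t+1$. For $s'=\dagger$ it yields (6). ∎

**Lemma 2.** *If two histories share a stratum in period $t$ and their values of $\log\pi_t$ differ by $\Delta>0$, then $|\psi_T^\sigma-\psi_T|=\tfrac12\tanh(\Delta/2)$ for some $Q$.*

*Proof.* Give each history probability $1/2$. Let the first have an event in period $t+1$, and allow no other events. The fitted chain is in the shared stratum in period $t$ with probability one. If the two scores are $\pi$ and $\pi'$, then $\psi_T^\sigma=\pi/(\pi+\pi')$ by (2), whereas $\psi_T=1/2$. ∎

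*Proof of Proposition 1.* Take $L_t\in\{0,\ldots,q\}$ and $-\log\pi_t=(\Lambda/q)\max_{s\le t}L_s$. There are $\binom{T+q}{q}$ nondecreasing histories of length $T$. If two share their final stratum, nesting makes them share all strata. In a period where they differ, Lemma 2 gives a bias of at least $\tfrac12\tanh(4\varepsilon)>\varepsilon$. ∎

The next lemma is a version of Lemma 5.10 in the arXiv text of Paterson et al. (2009), with multiplicative steps and an error term. Domination by extreme moves and the comparison of two measures of spread are their ideas. The description by chords goes back to Chacon and Walsh (1976).

**Lemma 3.** *Let $0<\theta\le1/2$ and $U_{-1}=\xi_0=1$. Let $U_0,\ldots,U_n$ and $\xi_1,\ldots,\xi_n$ be positive, finitely valued random variables with $|\xi_t-1|\le\theta$ and $\mathbb E(\xi_t\mid U_{t-1})=1$. Suppose that $U_t$ takes $k_t$ values, and put*
$$\kappa=\sum_{t=0}^{n-1}k_t,\qquad \ell_t=\mathbb E\big|\mathbb E(U_t-U_{t-1}\xi_t\mid U_t)\big|.$$
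*Then*
$$\mathbb E|U_n-1|\le4\theta\kappa^{1/3}+\sum_{t=0}^n\ell_t.$$

*Proof.* For a law $\nu$ with distribution function $F$, let $H_\nu(x)=\int|y-x|\,\nu(dy)$. This convex function has derivative $2F-1$ almost everywhere. To *sweep* an interval $I$ is to move the mass in $I$ to its endpoints while preserving the mean. A sweep replaces $H_\nu$ on $I$ by its chord. Equivalently, it replaces $F$ on $I$ by its average $\overline F$ over $I$.

We first dominate the law of $U_n$ by a swept law. The law of $U_{t-1}\xi_t$ is obtained from that of $U_{t-1}$ in $k_{t-1}$ steps. Each step replaces the original mass at one value $u$ by a distribution with mean $u$ supported on
$$I=[(1-\theta)u,(1+\theta)u].$$
The step leaves $H$ unchanged outside the interior of $I$. By convexity, the new $H$ lies below the old chord on $I$. Hence, for any constant $b$, an inequality $H\le H_\nu+b$ is preserved if we simultaneously sweep $I$ in $\nu$. Also, Jensen's inequality gives
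$$\mathbb E|U_t-x|\le\mathbb E|U_{t-1}\xi_t-x|+\ell_t\quad\text{for all }x.$$
By induction, there is a law $\nu$, obtained from the point mass at 1 by $\kappa$ such sweeps, with
$$\mathbb E|U_n-1|\le H_\nu(1)+\sum_{t=0}^n\ell_t.$$

To bound $H_\nu(1)$, define
$$\Gamma=\int F(1-F)\,dx,\qquad \Phi=\int(\sqrt x-1)^2\,\nu(dx).$$
Both start at zero. Direct calculation and integration by parts show that one sweep changes them by
$$\Delta\Gamma=\int_I(F-\overline F)^2\,dx,\qquad \Delta\Phi=\int_I(u^{-1/2}-x^{-1/2})(F-\overline F)\,dx,$$
where we used $\int_I(F-\overline F)\,dx=0$. On $I$ we have $|u^{-1/2}-x^{-1/2}|\le\theta u^{-1/2}$, and $I$ has length $2\theta u$. The Cauchy–Schwarz inequality gives $(\Delta\Phi)^2\le2\theta^3\Delta\Gamma$. Applying it again over the $\kappa$ sweeps gives $\Phi^2\le2\theta^3\kappa\Gamma$ for the final law.

Write $\eta=H_\nu(1)$. Then $\Gamma\le\int_0^1F+\int_1^\infty(1-F)=\eta$. Since $\nu$ has mean one, $\eta^2\le\Phi\int(\sqrt x+1)^2\,\nu(dx)\le4\Phi$. Therefore $\eta^4\le32\theta^3\kappa\eta$, and so $\eta\le4\theta\kappa^{1/3}$. ∎

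### A.3 The construction for Theorems 2 and 3

Put $m=\lfloor\sqrt{(T-1)\wedge K}\rfloor$, so that $\sqrt{T\wedge K}\le m+1$. We will use the elementary inequality
$$\log\frac{1+\rho}{1-\rho}<\frac{5\rho}{2},\qquad 0<\rho\le1/4.\tag{7}$$

**The case $m<2^{16}$.** Here it suffices to obtain a bias of order $\min(1,\Lambda/K)$. Let $L_0$ be uniform on $\{0,\ldots,2K-1\}$, and let later confounders be constant. Set
$$\rho=\min\{1/4,\Lambda/(10K)\},\qquad \pi_t=\exp(-5\rho L_0).$$
For any $\sigma_0$, inequality (7) shows that each stratum contains at most one value of $L_0$ with $|Z_0-1|\le\rho$. Thus $\mathbb E_Q|Z_0-1|\ge\rho/2$, while $\mathbb E_QZ_0=1$. Let $Y_1=\mathbb 1(Z_0>1)$, with no later events. By (6), $\psi_T^\sigma-\psi_T\ge\rho/4$. An adaptive $\sigma_0$ does not depend on the hazards, so this proves both theorems in this case.

**The case $m\ge2^{16}$.** Define
$$n=m^2,\qquad J=\lceil2^{16}K/m\rceil,\qquad \rho=\min\left\{\frac14,\frac{\Lambda}{5(J+m)}\right\},\qquad \theta=\frac{2\rho}{m}.$$
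Since $m^2\le K$, we have $J+m\le(2^{16}+2)K/m$. Hence $\rho$ is at least a universal constant times $r(T,K,\Lambda)$, and it suffices to obtain errors of order $\rho$. Also $K/J+1\le2^{-15}m$, so
$$4\theta\{n(K/J+1)\}^{1/3}\le\rho/4.\tag{8}$$

Let $L_0\in\{0,\ldots,J-1\}$ and $L_1,\ldots,L_n\in\{-1,1\}$, and let later confounders be constant. Let $W_t$ be the walk $L_1+\cdots+L_t$, stopped at the first time $\tau$ that it reaches $\pm m$. Put
$$X_t=1+\rho W_t/m,\qquad \xi_t=X_t/X_{t-1}\ \ (t\ge1),\qquad \xi_0=1.$$
Then $|X_t-1|\le\rho$ and $|\xi_t-1|\le\theta\le1/2$. Define
$$\pi_t=\frac{(1-\theta)^t\exp(-5\rho L_0)}{X_t}\quad(t\le n),\qquad \pi_t=\pi_n\quad(t>n).$$
These are valid scores, because $e_0=\exp(-5\rho L_0)\le1$ and $e_t=(1-\theta)/\xi_t\le1$ for $1\le t\le n$. Assumption 2 holds because
$$-\log\pi_n\le5\rho(J-1)+2\theta n+\rho\le5\rho(J+m)\le\Lambda.$$
For any stratification, on $\{Y_t=0\}$ with $t\le n$,
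$$Z_tX_t=w_t(S_t)(1-\theta)^t\exp(-5\rho L_0).\tag{9}$$

Let $\mu_j$ be the law under which $L_0=j$ and $L_1,\ldots,L_n$ are independent fair signs. Under $\mu_j$, $X_t$ is a martingale, so $\xi_t$ has conditional mean one. Optional stopping gives $\mathbb E_{\mu_j}W_n^2=\mathbb E_{\mu_j}(\tau\wedge n)\ge m^2\mu_j(\tau>n)$. We also have $\mathbb E_{\mu_j}W_n^2\ge m^2\mu_j(\tau\le n)$. Hence $\mathbb E_{\mu_j}W_n^2\ge m^2/2$. Since $|W_n|\le m$,
$$\mathbb E_{\mu_j}|X_n-1|\ge\rho/2.\tag{10}$$

We will use the confounder densities $f(l_t\mid\overline l_{t-1})=\xi_t/2$ for $1\le t\le n$, and hazards with values in $\{0,1\}$. Thus $Y_{t+1}$ is a function of $\overline L_t$. For bookkeeping, confounders continue to be generated from these densities after an event. Then, for $t\le n$,
$$\mathbb E_Q\{\phi(\overline L_t)\mid L_0=j\}=\mathbb E_{\mu_j}\{X_t\phi(\overline L_t)\}.\tag{11}$$

### A.4 Proof of Theorem 2

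Use the second construction of Appendix A.3, and fix $\sigma$. By (7), histories with different values of $L_0$ have values of $\log\pi_t$ that differ by more than $2\rho$. If two such histories share a stratum, Lemma 2 gives a bias of at least $\tfrac12\tanh\rho\ge\rho/8$.

Otherwise, each stratum belongs to a single value of $L_0$. Some value $j$ then uses at most $nK/J$ strata in total over periods $0,\ldots,n-1$. Let $Q$ have $L_0=j$, the confounder densities above, and no events through period $n$.

Put $U_t=Z_tX_t$. By (9), $U_t$ is a function of $S_t$. By (5) and (11),
$$\mathbb E_{\mu_j}(U_t-U_{t-1}\xi_t;\,S_t=s)=0.$$
Lemma 3 therefore applies under $\mu_j$ with every $\ell_t=0$ and $\kappa\le nK/J$. By (8), $\mathbb E_{\mu_j}|U_n-1|\le\rho/4$. Combining this with (10) and (11) gives
$$\mathbb E_Q|Z_n-1|=\mathbb E_{\mu_j}|U_n-X_n|\ge\rho/4.$$
Since no event has yet occurred, $\mathbb E_QZ_n=1$. Set $Y_{n+1}=\mathbb 1(Z_n>1)$, with no later events; this is possible because $n+1\le T$. By (6), $\psi_T^\sigma-\psi_T\ge\rho/8$. ∎

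### A.5 Proof of Theorem 3

Use the second construction of Appendix A.3 with $L_0$ uniform, and let $\mu=J^{-1}\sum_j\mu_j$. Fix an adaptive rule.

*Step 1: the hazards.* Suppose that the hazards through period $t$ have been chosen. They determine $\sigma_t$ and $Z_t$. Define
$$G_t=\{Y_t=0,\ |Z_t-1|\le\rho\},\qquad B_t=\{Y_t=0,\ |Z_t-1|>\rho\},$$
and let $v_t=\mathbb E_Q(|Z_t-1|;B_t)$. Note that $\rho\,Q(B_t)\le v_t$.

For $t<n$, split $B_t$ according to the sign of $Z_t-1$. Let events in period $t+1$ occur exactly on a part that contributes at least half of $v_t$. For $t=n$, do the same with the whole set $\{Y_n=0\}$ and the quantity $\mathbb E_Q(|Z_n-1|;Y_n=0)$. Allow no later events. Put
$$V=\sum_{t=0}^nv_t,\qquad V'=\mathbb E_Q(|Z_n-1|;G_n).$$
By (6) and (3),
$$V+V'\le4d(\sigma,Q).\tag{12}$$

*Step 2: truncated weights.* Let $\widetilde Z_t=Z_t$ on $G_t$ and $\widetilde Z_t=1/X_t$ elsewhere, and put $U_t=\widetilde Z_tX_t$. Set $\widetilde Z_{-1}=U_{-1}=1$ and $v_{-1}=0$. Then
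$$|\widetilde Z_t-1|\le4\rho/3\ \text{ everywhere},\qquad |\widetilde Z_t-Z_t|\le3|Z_t-1|\mathbb 1_{B_t}\ \text{ on }\{Y_t=0\}.\tag{13}$$

On $G_t$, we have $U_t\in[(1-\rho)^2,(1+\rho)^2]$. By (7) and (9), both $L_0$ and $U_t$ are therefore constant on each set $G_t\cap\{S_t=s\}$. Off $G_t$, we have $U_t=1$. If $k_{t,j}$ is the number of values of $U_t$ on $\{L_0=j\}$, it follows that
$$J^{-1}\sum_jk_{t,j}\le K/J+1.\tag{14}$$

*Step 3: the error terms.* Let $\ell_{t,j}$ be the error term of Lemma 3 under $\mu_j$. Partition the histories into sets $D$ of three types:
$$\{Y_t=1,L_0=j\},\qquad B_t\cap\{L_0=j\},\qquad G_t\cap\{S_t=s\}.$$
Both $U_t$ and $L_0$ are constant on each set. The triangle inequality and (11) give
$$J^{-1}\sum_j\ell_{t,j}\le\sum_D|\mathbb E_\mu(U_t-U_{t-1}\xi_t;D)|=\sum_D|\mathbb E_Q(\widetilde Z_t-\widetilde Z_{t-1};D)|.$$

A set of the first type is determined by $\overline L_{t-1}$. It is disjoint from $G_{t-1}$, because new events in a period $t\le n$ occur only in $B_{t-1}$. Hence $U_t=U_{t-1}=1$ on this set, and it contributes zero because $\xi_t$ has conditional mean one.

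By (13), sets of the second type contribute at most $3\rho\,Q(B_t)\le3v_t$ in total.

For the third type, (5) gives
$$\begin{aligned}
\mathbb E_Q(\widetilde Z_t-\widetilde Z_{t-1};\,G_t,S_t=s)
={}&\mathbb E_Q(\widetilde Z_t-Z_t;\,S_t=s)-\mathbb E_Q(\widetilde Z_{t-1}-Z_{t-1};\,S_t=s)\\
&-\mathbb E_Q(\widetilde Z_t-\widetilde Z_{t-1};\,B_t,S_t=s).
\end{aligned}$$
By (13), the absolute values sum over $s\ne\dagger$ to at most $3v_t+3v_{t-1}+3v_t$. Adding the three types and summing over $t$, we obtain
$$J^{-1}\sum_j\sum_{t=0}^n\ell_{t,j}\le12V.$$

*Step 4: conclusion.* Apply Lemma 3 under each $\mu_j$ and average over $j$. Concavity of the cube root, (14) and (8) give
$$\mathbb E_\mu|U_n-1|\le\rho/4+12V.$$
The complement of $G_n$ is contained in $\bigcup_{t\le n}B_t$, so its $Q$-probability is at most $V/\rho$. By (11) and (13),
$$\mathbb E_\mu|U_n-X_n|=\mathbb E_Q|\widetilde Z_n-1|\le V'+2V.$$
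Combining these two bounds with (10) and (12) yields
$$\rho/2\le\rho/4+14V+V'\le\rho/4+56\,d(\sigma,Q).$$
Hence $d(\sigma,Q)\ge\rho/224$. ∎
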